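\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lt}{\mathcal{L}_2}

\begin{document}

\title{One State and a Clock per Robot Suffice for Global Position-Only Synchronization of Delayed Teleoperators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proportional plus damping (P+d) control of a teleoperator needs the $n$ joint velocities of each robot, and the known global substitutes for them have at least $n$ states per robot. This paper proves that one scalar state and a clock suffice, for every $n$. The proposed damper reads only noise-free local positions. Apart from gravity compensation, the controller uses no robot model, only known bounds. For all gains that satisfy the standard strict condition for P+d control with measured velocities, it keeps the velocities and the position error globally bounded. This holds under bounded time-varying delays, for passive operators and environments whose stiffness and damping have a known bound. In free motion the robots synchronize, and they are input-to-state stable with respect to external torques. With model-based feedforward, the same damper gives global trajectory tracking with one state. Counterexamples show that memoryless feedback cannot achieve the same estimates and that the impedance bound cannot be omitted. The damper uses a high-frequency carrier and a barrier nonlinearity. Its parameters are polynomial in $n$ but very conservative, so the result is an existence theorem.
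\end{abstract}

\section{Introduction}\label{sec:intro}

Proportional plus damping (P+d) control couples a master and a slave robot through a virtual spring, and relies on local damping to absorb the energy that communication delays create. With measured velocities, one inequality between the gains and the delay bounds makes it globally stable~\cite{Nuno2009,Nuno2011}. When only positions are measured, the damping has to come from a dynamic system, and a sequence of designs has made that system smaller. For robots with $n$ degrees of freedom (DOF), globally convergent Immersion and Invariance velocity observers were built with $3n+1$ states~\cite{Astolfi2010} and with $2n+2$ states~\cite{Stamnes2011}, and such observers were brought to teleoperation in~\cite{Sarras2016}. Yang, Constantinescu and Shi~\cite{Yang2018} reached $n+2$ states per robot. Their observer needs the exact robot dynamics and the operator and environment torques, and they leave robustness to model uncertainty open.

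Designs without observers have orders of the same size. Filtered differentiation gives global regulation~\cite{Berghuis1993} and tracking~\cite{Loria2016} with $n$ states. The position-only teleoperation controllers of~\cite{Nuno2018} have $2n$ states per robot, and those of~\cite{Torres2026}, for undelayed channels, have $n$. The barrier differentiator of~\cite{Gkesoulis2026} also has one state per joint. To the author's knowledge, no earlier global design for general $n$-DOF robots has fewer than $n$ states.

This paper asks how many states damping injection really needs. Stability depends on the energy that the damper removes over time, so the damper need not know the whole velocity at any instant. It may act in one direction at a time, provided that no motion of the robot, however fast or slow, can avoid that direction. The main contributions are:
\begin{enumerate}
\item Compared to the $n+2$ states of~\cite{Yang2018}, one state per robot and a periodic function of time give global stability and synchronization under time-varying delays (Theorem~\ref{thm:tele}). The controller needs neither force measurements nor the inertia and Coriolis matrices. It needs gravity compensation, bounds on the robot dynamics and, unlike~\cite{Yang2018,Nuno2018}, a bound on the stiffness and damping of the operator and environment.
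\item The reduction costs no extra damping gain. The gain condition is the one used with measured velocities, and on bounded time intervals the impulse of the damper approaches that of a viscous damper as the design is refined.
\item Compared to the $n$ states of~\cite{Loria2016}, one state gives global tracking of references with bounded velocity, for a robot with a known model (Theorem~\ref{thm:track}).
\item Memoryless feedback cannot achieve the synchronization estimate, so the order one is minimal. Section~\ref{sec:limits} also shows why the clock, the barrier and the impedance bound appear.
\end{enumerate}

Several ingredients have precedents. A known controllable linear plant with observability index two admits a first-order stabilizing compensator~\cite{Brasch1970}. Dissipation along one persistently exciting direction is classical in adaptive control~\cite{Morgan1977}, and Nash built metrics from rank-one oscillations~\cite{Nash1954}. Barrier gains come from funnel control~\cite{Ilchmann2002}, and~\cite{Gkesoulis2026} uses them for differentiation. The new ingredients are a scalar carrier whose gradient is isotropic along every line in space-time, and a damping inequality that holds uniformly at all speeds.

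\section{System Dynamics}\label{sec:dyn}

The master ($i=m$) and the slave ($i=s$) obey
\begin{equation}\label{eq:robot}
M_i(q_i)\dot v_i+C_i(q_i,v_i)v_i+g_i(q_i)=\pi_i+f_i+\tau_i ,
\end{equation}
where $q_i\in\R^n$, $v_i=\dot q_i$, and $\tau_i$ is the control torque. The operator or environment torque has a passive part $\pi_i$ and an arbitrary locally bounded measurable part $f_i$. The index $j$ denotes the robot other than $i$. Norms are Euclidean or induced, and $\jb{v}=(1+|v|^2)^{1/2}$.

The analysis uses the following.
\begin{itemize}
\item Properties of \eqref{eq:robot}, with $M_i$ symmetric and of class $C^1$, $C_i$ continuous, and known positive constants $\lambda_1,\lambda_2,c$:
\begin{enumerate}[label=P\arabic*.]
\item $\lambda_1I\preceq M_i\preceq\lambda_2I$.
\item $\dot M_i=C_i+C_i\T$.
\item $\|C_i(q,v)\|\le c|v|$.
\end{enumerate}
\item Assumptions on the channel and on the terminations:
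\begin{enumerate}[label=A\arabic*.]
\item The delays are measurable and $0\le d_i(t)\le\bar d_i$, with known $\bar d_i>0$. Put $\bar d=\max_i\bar d_i$.
\item There are constants $E_i\ge0$ such that $\int_0^tv_i\T\pi_i\le E_i$ for all $t$.
\item $\pi_i=\pi_i^k+\pi_i^b$, where $\pi_i^k$ is locally absolutely continuous, $|\dot\pi_i^k|\le Z|v_i|$ and $|\pi_i^b|\le Z|v_i|$, with known $Z$.
\end{enumerate}
\end{itemize}

Conditions P1--P3, A1 and A2 are those of~\cite{Yang2018}. Assumption A3 admits every potential with a $Z$-Lipschitz gradient, together with damping of size at most $Z$. It thus covers unilateral spring-damper walls, but not rigid impacts or Coulomb friction.

Solutions are meant in the sense of Carath\'eodory, with $C^1$ position histories on $[-\bar d,0]$. The terminations may be any systems for which solutions can be continued while the signals stay bounded. Uniqueness is not needed.

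\section{One-State Controller Design}\label{sec:design}

\subsection{The carrier}

Fix an accuracy $0<\eta\le1/100$, put $\nu=n+1$, and define
\[
J=\Big\lceil\frac{10^4\nu^3}{\eta^2}\Big\rceil,\quad
\gamma=\frac1{200\nu^{3/2}J^4},\quad
L=\frac{180\nu J}{\gamma\eta}.
\]
For vectors $a_1,\dots,a_J\in[-\sqrt3,\sqrt3]^\nu$, the carrier is
\begin{equation}\label{eq:H}
H(y)=\sqrt{2/J}\,\sum_{l=1}^J\sin(a_l\T y),\qquad y\in\R^\nu .
\end{equation}
Let $B(y)\in\R^n$ be the gradient of $H$ in its last $n$ arguments. Both $|\nabla H|$ and $\|\nabla^2H\|$ are at most $\beta=3\nu\sqrt{2J}$. Let $\zeta(s)=6s(1-s)$, a probability density on $[0,1]$.

\begin{lem}\label{lem:carrier}
If the $a_l$ are independent and uniform on the cube, then with probability at least $1/2$,
\begin{equation}\label{eq:iso}
\Big\|\int_0^1\zeta(s)\,(BB\T)(y-LsX)\,ds-I\Big\|\le\eta
\end{equation}
for all $y\in\R^\nu$ and all unit vectors $X\in\R^\nu$. There are also rational $a_l$ with this property, and for them $H$ is periodic.
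\end{lem}

\begin{proof}
Let $\kappa_l$ consist of the last $n$ entries of $a_l$, and let $\Sigma=J^{-1}\sum_l\kappa_l\kappa_l\T$. Then $|a_l|^2\le3\nu$ and $\mathbb E\Sigma=I$, so $\mathbb E\|\Sigma-I\|_F^2\le9\nu^2/J$. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{eq:frame}
\|\Sigma-I\|<6\nu/\sqrt J .
\end{equation}

Call a set $\{l,l'\}$ of one or two indices $\gamma$-\emph{resonant} for $X$ if $|(a_l+a_{l'})\T X|\le\gamma$, or if $l\ne l'$ and $|(a_l-a_{l'})\T X|\le\gamma$. Consider the property
\begin{equation}\label{eq:res}
\text{no unit $X$ has $2\nu$ disjoint $\gamma$-resonant sets.}
\end{equation}
The unit sphere has a net of mesh $\gamma/(2\sqrt{3\nu})$ with at most $(11\sqrt\nu/\gamma)^\nu$ points. A set that is $\gamma$-resonant for $X$ is $2\gamma$-resonant for the nearest net point. For a fixed unit $X$, the density of $a_l\T X$ is at most $\sqrt\nu/(2\sqrt3)$, because some entry of $X$ has modulus at least $\nu^{-1/2}$. Hence a given set is $2\gamma$-resonant with probability at most $3\gamma\sqrt\nu$. Disjoint sets give independent events, so \eqref{eq:res} fails with probability at most
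\[
\Big(\frac{11\sqrt\nu}{\gamma}\Big)^{\nu}\big(3\gamma\sqrt\nu J^2\big)^{2\nu}
=\Big(\frac{99}{200}\Big)^\nu<\frac14 .
\]
Thus \eqref{eq:frame} and \eqref{eq:res} hold together with probability at least $1/2$. Both conditions are open, the second by compactness of the sphere, so rational vectors satisfy them too.

It remains to deduce \eqref{eq:iso}. Fix $X$ and a maximal family of disjoint $\gamma$-resonant sets. Its union has fewer than $4\nu$ indices and meets every resonant set. Write $B=B_0+B_1$, where $B_0$ collects the terms with these indices. Then $|B_0|\le4\nu\sqrt{6\nu/J}\le\eta/10$. Summing over the remaining indices,
\[
B_1B_1\T=\frac1J\sum_{l,l'}\sum_{\pm}\kappa_l\kappa_{l'}\T\cos\big((a_l\pm a_{l'})\T y\big).
\]
The terms with $l=l'$ and the minus sign add up to $\Sigma$, up to an error $12\nu^2/J$. Every other cosine has frequency at least $\gamma L$ in $s$ along the line. Since $\int_0^1|\zeta'|=3$, its $\zeta$-average has modulus at most $3/(\gamma L)$. The average of $B_1B_1\T$ therefore differs from $I$ by at most
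\[
\frac{6\nu}{\sqrt J}+\frac{12\nu^2}J+\frac{18\nu J}{\gamma L}\le\frac\eta5 .
\]
For every unit $e\in\R^n$, the $L^2(\zeta\,ds)$ norm of $e\T B$ along the line then lies in $[1-0.3\eta,\,1+0.2\eta]$. Its square is within $\eta$ of $1$, which is \eqref{eq:iso}.
\end{proof}

\subsection{The damper}

Fix a periodic carrier that satisfies \eqref{eq:iso}. Given bounds $c_0$ and $\bar k$, set
\begin{equation}\label{eq:par}
\begin{gathered}
G=\frac\beta\eta\max\{1,\lambda_2,\lambda_1^{-1},c_0,\bar k\},\qquad \Lambda=200G^6,\\
\theta=\frac\eta{4\beta^2L},\quad \ell=\frac\theta{2\Lambda},\quad N=\frac L\ell,\quad \delta=\frac\eta{24\beta GN}.
\end{gathered}
\end{equation}
Let $h(t,x)=H(Nt,Nx)/N$ and $b(t,x)=\nabla_xh=B(Nt,Nx)$. The damper has the position input $x\in\R^n$, the state $\xi\in\R$, a gain $0<k\le\bar k$, and the output torque $\tau^d$:
\begin{equation}\label{eq:damper}
\begin{aligned}
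\dot\xi&=\partial_th(t,x)+w,\qquad w=\tan\frac{h(t,x)-\xi}{\delta},\\
\tau^d&=-k\,b(t,x)\,w .
\end{aligned}
\end{equation}
Any initial state at which the tangent is finite is allowed, for example $\xi(0)=h(0,x(0))$. After a shift of $\xi$ by a multiple of $\pi\delta$, the variable $z=h-\xi$ satisfies $z=\delta\arctan w$. With $v=\dot x$,
\begin{gather}
\dot z=b\T v-w,\label{eq:z}\\
\frac d{dt}\,\frac{k\delta}2\ln(1+w^2)=-v\T\tau^d-kw^2 .\label{eq:passive}
\end{gather}
The damper is therefore passive, although it depends on time. Also, $|z|$ decreases whenever $|w|>\beta|v|$, so
\begin{equation}\label{eq:wbound}
|w(t)|\le\max\Big\{|w(t_0)|,\ \beta\sup_{[t_0,t]}|v|\Big\}.
\end{equation}
In particular, the pole of the tangent is not reached while $v$ is bounded.

\subsection{The teleoperation controller}

Each robot runs one copy of \eqref{eq:damper}, with $x=q_i$, $k=k_i$, $c_0=c$ and $\bar k=\max_ik_i$, and applies
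\begin{equation}\label{eq:control}
\tau_i=-p\big(q_i-q_j(t-d_j(t))\big)-k_i\,b(t,q_i)\,w_i+g_i .
\end{equation}
The positive gains $p,k_m,k_s$ need only satisfy
\begin{equation}\label{eq:gain}
4k_mk_s>p^2(\bar d_m+\bar d_s)^2,
\end{equation}
the standard condition for P+d control with measured velocities~\cite{Nuno2011}. Put
\[
\mu=1-\frac{p(\bar d_m+\bar d_s)}{2\sqrt{k_mk_s}}>0,\qquad \rho=4p^2+5Z^2+3p^2\bar d^{\,2},
\]
and choose $\eta\le1/100$ such that
\begin{equation}\label{eq:eta}
\eta\Big(15+\rho\,\frac{k_m+k_s}{\min_ik_i}\Big)\le\frac\mu2 .
\end{equation}

\begin{rem}
The damper is not an observer. The vector $bw$ points along $b$, and approximates $v$ only on average. The dependence of $b$ on time exposes slow motions, and its dependence on position exposes fast ones. The two clocks need not agree, because \eqref{eq:iso} holds for every $y$. If the clock is counted as a state, each controller is an autonomous system of order two.
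\end{rem}

\begin{rem}
The numbers $J$, $N$ and $1/\delta$ are bounded by a fixed polynomial in $n$, $1/\eta$, $\lambda_2$, $1/\lambda_1$, $c_0$ and $\bar k$. The design thus does not store $n$ numbers in the digits of one. The values in \eqref{eq:par} are nevertheless far beyond practical bandwidths and encoder resolutions, and the torque has a large high-frequency ripple.
\end{rem}

\section{Stability Analysis}\label{sec:stab}

The dissipation in \eqref{eq:passive} is $kw^2$, whereas the P+d analysis needs $k|v|^2$. This section first compares the two, and then inserts the comparison into a Lyapunov--Krasovskii argument.

\subsection{The damping inequality}

Let the damper \eqref{eq:damper} be driven on $[t_0,t_1]$ by a motion $x$ with absolutely continuous velocity $v$, such that
\begin{equation}\label{eq:abs}
\begin{gathered}
M(t)\dot v+C(t)v=u+\varphi-kbw,\qquad \dot M=C+C\T,\\
\lambda_1I\preceq M\preceq\lambda_2I,\qquad\|C\|\le c_0(1+|v|).
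\end{gathered}
\end{equation}
Here $M$ and $u$ are absolutely continuous, and $\dot u,\varphi\in\Lt$.

\begin{prop}\label{prop:key}
With $t_*=\min\{t_0+1,t_1\}$, every such motion satisfies
\begin{equation}\label{eq:key}
\begin{aligned}
\int_{t_0}^{t_1}w^2\ge{}&(1-15\eta)\int_{t_0}^{t_1}|v|^2-\int_{t_0}^{t_*}|v|^2\\
&-\eta\int_{t_0}^{t_1}\big(|\varphi|^2+|\dot u|^2\big).
\end{aligned}
\end{equation}
\end{prop}

No bound on $v$ or on $u$ is assumed. For the proof, let $F=|v|+|w|+|\varphi|+|\dot u|$ and, for $t\in[t_0+1,t_1]$,
\[
F^*(t)=\sup_{0<s\le1}\frac1s\int_{t-s}^tF .
\]
Write $V=|v(t)|$. Call such a time $t$ \emph{regular} if $V>0$ and $F^*(t)\le V/\eta$. The first lemma shows that the motion is almost straight just before a regular time.

\begin{lem}\label{lem:straight}
If $t$ is regular and $0\le s\le1/(\Lambda\jb V)$, then
\[
|v(t-s)-v(t)|\le\Lambda V\jb V s .
\]
\end{lem}

\begin{proof}
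Let $T=1/(18G^3\jb V)$ and $\bar V=\max_{[t-T,t]}|v|$. Regularity gives $\int_{t-s}^tF\le GVs$ for $s\le T$. The momentum $P=Mv$ obeys
\begin{equation}\label{eq:mom}
\dot P=u+r,\qquad r=C\T v+\varphi-kbw,
\end{equation}
and $|r|\le G(1+|v|)F$. Hence $P(t-s)=P(t)-su(t)+R(s)$ for $s\le T$, where
\[
|R(s)|\le G^2V(\bar V+2)s\le3G^2\bar V\jb Vs\le\frac{\bar V}{6G}.
\]
Now $|P(t)|\le GV$, and the mean of $|P|$ on $[t-T,t]$ is at most $G^2V$. Averaging $s|u(t)|\le|P(t)|+|P(t-s)|+|R(s)|$ over $s\in[0,T]$ gives
\[
T|u(t)|\le4G^2V+\frac{\bar V}{3G}.
\]
It follows that
\[
\frac{\bar V}G\le\max_{[t-T,t]}|P|\le5G^2V+\frac{\bar V}{2G},
\]
so $\bar V\le10G^3V$. Substituting back,
\[
|u(t)|\le144G^5V\jb V,\qquad|R(s)|\le30G^5V\jb Vs .
\]
Moreover, $\|M(t-s)-M(t)\|\le2G(1+GV)s\le4G^2\jb Vs$. The identity
\begin{multline*}
M(t-s)\big(v(t-s)-v(t)\big)\\
=P(t-s)-P(t)-\big(M(t-s)-M(t)\big)v(t)
\end{multline*}
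then yields $|v(t-s)-v(t)|\le178G^6V\jb Vs$.
\end{proof}

To treat all speeds alike, parametrize the space-time curve $y=(t,x(t))$ by its arc length $\sigma$, so that $d\sigma=\jb v\,dt$ and $\sigma(t_0)=0$. If $\sigma(t)\ge\ell$, the \emph{window} of $t$ is the time interval that ends at $t$ and has arc length $\ell$. For a signal $\psi$, regarded as a function of $\sigma$, put
\[
\A\psi=\int_0^1\zeta(s)\,\psi\big(\sigma(t)-\ell s\big)\,ds .
\]

\begin{lem}\label{lem:window}
Let $V\le U\le\jb V$. Suppose that $|v-v(t)|\le\theta U$ on the window of $t$, and that the time average of $|w|$ on it is at most $GU$. Then
\begin{equation}\label{eq:window}
\|\A(bb\T)-I\|\le2\eta,\quad
\Big|\A\Big(\frac{bw}{\jb v}\Big)-\frac{v(t)}{\jb V}\Big|\le\frac{4\eta U}{\jb V}.
\end{equation}
\end{lem}

\begin{proof}
On the window, the unit tangent $X=(1,v)/\jb v$ satisfies
\begin{equation}\label{eq:tangent}
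|X-X(t)|\le2\theta U/\jb V\le2\theta .
\end{equation}
So $Ny(\sigma(t)-\ell s)$ is within $2\theta L$ of $Ny(\sigma(t))-LsX(t)$. The values of $BB\T$ at these two points differ by at most $4\beta^2\theta L=\eta$. Together with \eqref{eq:iso}, this gives the first bound.

By \eqref{eq:z},
\[
\A\Big(\frac{bw}{\jb v}\Big)=\A\Big(bb\T\frac v{\jb v}\Big)-\A\Big(b\frac{dz}{d\sigma}\Big).
\]
By the first bound and \eqref{eq:tangent}, the first term on the right is within $(2\eta+2\beta^2\theta)U/\jb V\le3\eta U/\jb V$ of $v(t)/\jb V$. Integrate the second term by parts. Since $\zeta$ vanishes at both ends and $|\frac d{ds}(\zeta b)|\le8\beta L$, its norm is at most $8\beta N\int_0^1|z|\,ds$.

On the window, $\jb v/\jb V\in[1-\theta,1+\theta]$, so $\int_0^1|w|\,ds\le2GU$. Because $|z|\le\delta\min\{2,|w|\}$,
\[
\int_0^1|z|\,ds\le2G\delta\min\{1,U\}\le3G\delta\,U/\jb V .
\]
The last step uses $\jb V\le\sqrt2\max\{1,U\}$. By the choice of $\delta$, the second term has norm at most $\eta U/\jb V$.
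\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $t$ be regular. By Lemma~\ref{lem:straight}, $|v-v(t)|\le\theta V$ on $[t-2\ell/\jb V,\,t]$. There $\jb v\ge(1-\theta)\jb V$, so this interval contains the window of $t$. The time average of $|w|$ on the window is at most $F^*(t)\le GV$. Thus Lemma~\ref{lem:window} applies with $U=V$. Take the component of \eqref{eq:window} along $v(t)$ and use the Cauchy--Schwarz inequality:
\begin{align*}
(1-4\eta)^2\frac{V^2}{\jb V^2}&\le(1+2\eta)\,\A\Big(\frac{w^2}{\jb v^2}\Big)\\
&\le\frac{1+2\eta}{(1-\theta)\jb V}\,\A\Big(\frac{w^2}{\jb v}\Big).
\end{align*}
Since $\theta\le\eta\le1/100$, this gives
\[
V^2/\jb V\le(1+13\eta)\,\A\big(w^2/\jb v\big).
\]
Integrate with respect to $d\sigma$ over the regular times. The operator $\A$ is a convolution in $\sigma$ with a probability density, so Fubini's theorem yields
\begin{equation}\label{eq:good}
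\int_{\text{regular}}|v|^2\,dt\le(1+13\eta)\int_{t_0}^{t_1}w^2\,dt .
\end{equation}

At all other times in $[t_0+1,t_1]$, one has $|v|\le\eta F^*$. The one-sided Hardy--Littlewood maximal inequality~\cite{Hardy1930} states that $\|F^*\|_2\le2\|F\|_2$, where $F$ is extended by zero. The integral of $|v|^2$ over these times is therefore at most
\[
16\eta^2\int_{t_0}^{t_1}\big(|v|^2+w^2+|\varphi|^2+|\dot u|^2\big).
\]
Add this to \eqref{eq:good} and to $\int_{t_0}^{t_*}|v|^2$. Using $16\eta^2\le\eta$ and $(1-\eta)/(1+14\eta)\ge1-15\eta$ gives \eqref{eq:key}.
\end{proof}

\subsection{Teleoperation}

In this subsection $v$, $w$ and $f$ stack the signals of both robots, $e=q_m-q_s$, and
\[
\E(t)=|v(t)|^2+|w(t)|^2+|e(t)|^2+\int_{t-\bar d}^t|v|^2 .
\]
The letter $\Gamma$ denotes constants that depend only on $n$, $\eta$, the gains, and the bounds in P1, P3, A1 and A3.

\begin{thm}\label{thm:tele}
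Assume P1--P3, A1--A3, \eqref{eq:gain} and \eqref{eq:eta}. Then every solution of \eqref{eq:robot}, \eqref{eq:damper} and \eqref{eq:control} extends to $[0,\infty)$ and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all $t\ge0$,
\begin{equation}\label{eq:main}
\begin{aligned}
&\E(t)+\int_0^t\big(|v|^2+|w|^2\big)\\
&\qquad\le\Gamma\Big(\E(0)+E_m+E_s+\int_0^t|f|^2\Big).
\end{aligned}
\end{equation}
If $f\in\Lt$, then $v$, $w$ and $e$ are bounded, $v\to0$, and $\pi_i^k-p(q_i-q_j)\to0$. In particular, static forces are reflected: $\pi_m^k+\pi_s^k\to0$.
\item If $\pi_m=\pi_s=0$ and $|f|\le\bar f$, then for $t\ge t_0\ge0$, with $\E_0=\E(t_0)$,
\begin{equation}\label{eq:iss}
\E(t)\le\Gamma\E_0\exp\Big(\frac{-(t-t_0)}{\Gamma(1+\sqrt{\E_0})}\Big)+\Gamma(\bar f^2+\bar f^4).
\end{equation}
\item Let $D$ bound $\E(0)$, $E_i$, $|\pi_i^k(0)|$ and $\sup_{[0,D]}|f|$. There are $\Gamma_D,\eta_D>0$, independent of $\eta$ and of the solution, such that for $\eta\le\eta_D$,
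\[
\sup_{t\le D}\Big|\int_0^t\big(\tau_i^d+k_iv_i\big)\Big|\le\Gamma_D\,\eta .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\omega_i=\frac p2\sqrt{k_i/k_j}$. Add the storage functions of the dampers to the usual P+d functional~\cite{Yang2018}:
\begin{align*}
W={}&\frac p2|e|^2+\frac12\sum_i\Big(v_i\T M_iv_i+k_i\delta\ln(1+w_i^2)\Big)\\
&+\sum_i\omega_i\int_{-\bar d_i}^0\int_{t+s}^t|v_i(t')|^2\,dt'\,ds .
\end{align*}
The coupling torque equals $-p(q_i-q_j)-p\int_{t-d_j}^tv_j$, and
\[
-p\,v_i\T\int_{t-d_j}^tv_j\le\frac{\bar d_jp^2}{4\omega_j}|v_i|^2+\omega_j\int_{t-\bar d_j}^t|v_j|^2 .
\]
Since $\bar d_i\omega_i+\bar d_jp^2/(4\omega_j)=(1-\mu)k_i$, P2 and \eqref{eq:passive} give
\begin{equation}\label{eq:Wdot}
\dot W\le\sum_i\Big((1-\mu)k_i|v_i|^2-k_iw_i^2+v_i\T(\pi_i+f_i)\Big).
\end{equation}

(a) Take $t_0=0$. If $\pi_m=\pi_s=0$, take instead any $t_0\ge0$, with $E_i=0$ and $\pi_i^k=\pi_i^b=0$. Let $[t_0,t_1]$ lie in the interval of existence, and put
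\[
A=\E(t_0)+E_m+E_s+\int_{t_0}^{t_1}|f|^2 .
\]
We have $W(t_0)\le\Gamma A$ and $|v|^2+|e|^2\le\Gamma W$. By \eqref{eq:Wdot}, A2 and Gronwall's inequality, $W\le\Gamma A$ on $[t_0,t_*]$. Hence $\int_{t_0-\bar d}^{t_*}|v|^2\le\Gamma A$.

Robot $i$ has the form \eqref{eq:abs} with
\[
u_i=\pi_i^k-p(q_i-q_j),\quad
\varphi_i=\pi_i^b+f_i-p\int_{t-d_j}^tv_j .
\]
By A1, A3 and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:forces}
\int_{t_0}^{t_1}\big(|\varphi_i|^2+|\dot u_i|^2\big)\le\rho\int_{t_0}^{t_1}|v|^2+\Gamma A .
\end{equation}
Let $I_v=\sum_ik_i\int_{t_0}^{t_1}|v_i|^2$ and $I_w=\sum_ik_i\int_{t_0}^{t_1}w_i^2$. Proposition~\ref{prop:key}, \eqref{eq:forces} and \eqref{eq:eta} imply $I_w\ge(1-\mu/2)I_v-\Gamma A$. Integrate \eqref{eq:Wdot}, and apply this bound to the share $1-\mu/4$ of $I_w$:
\[
W(t_1)+\frac\mu4(I_v+I_w)\le\Gamma A .
\]
Together with \eqref{eq:wbound}, this proves
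\begin{equation}\label{eq:restart}
\sup_{[t_0,t_1]}\E+\int_{t_0}^{t_1}\big(|v|^2+|w|^2\big)\le\Gamma A .
\end{equation}
So the solution neither escapes nor reaches a pole in finite time, and \eqref{eq:main} holds.

Now let $f\in\Lt$. Then $v$ is bounded, and the signals $P_i$, $r_i$ and $\dot u_i$ of \eqref{eq:mom} are in $\Lt$. Integrating \eqref{eq:mom} over $[t,t+1]$ gives
\[
|u_i(t)|\le|P_i(t)|+|P_i(t+1)|+\int_t^{t+1}\big(|r_i|+|\dot u_i|\big),
\]
so $u_i\in\Lt$. Thus $u_i$ and $P_i$ belong to $\Lt$ together with their derivatives, and both tend to zero.

(b) Here $u_m=-pe$, so
\[
\frac d{dt}\big(e\T P_m\big)=(v_m-v_s)\T P_m-p|e|^2+e\T r_m .
\]
Integrate over $[t_0,t_0+T]$. By \eqref{eq:restart}, the Coriolis part of $e\T r_m$ contributes at most $c\sup|e|\int|v|^2\le\Gamma A^{3/2}$. By Young's inequality and \eqref{eq:forces}, the rest of $e\T r_m$ contributes at most $\frac p2\int|e|^2+\Gamma A$. Therefore
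\[
\int_{t_0}^{t_0+T}\E\le\Gamma(1+\sqrt A)A .
\]
Apply \eqref{eq:restart} again, starting from a time at which $\E$ is at most its mean. For a fixed constant $\Gamma_0\ge1$,
\begin{equation}\label{eq:halve}
\E(t_0+T)\le\Gamma_0\big((1+\sqrt A)A/T+T\bar f^2\big).
\end{equation}
For $\alpha>0$ let $T(\alpha)=12\Gamma_0(1+\sqrt\alpha)$. There is $\alpha_*=\Gamma(\bar f^2+\bar f^4)$ such that $4\Gamma_0T(\alpha)\bar f^2\le\alpha$ for all $\alpha\ge\alpha_*$. If $\alpha\ge\max\{\E(t_0),\alpha_*\}$ and $T=T(\alpha)$, then $A\le2\alpha$. So $\E\le\Gamma\alpha$ on $[t_0,t_0+T]$ by \eqref{eq:restart}, and $\E(t_0+T)\le\alpha/2$ by \eqref{eq:halve}. Iterate from $\alpha=\max\{\E_0,\alpha_*\}$, replacing $\alpha$ by $\max\{\alpha/2,\alpha_*\}$ at each step. While $\alpha>\alpha_*$, each step lasts at most $T(\E_0)$. This proves \eqref{eq:iss}. The case $\E_0=\alpha_*=0$ follows from \eqref{eq:restart}.

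(c) Since $\delta\le1$, $W(0)$ is bounded independently of $\eta$. By \eqref{eq:Wdot}, A2, Gronwall's inequality and A3, so are $v$, $u_i$ and $\varphi_i$ on $[0,D]$. Then \eqref{eq:wbound} and \eqref{eq:abs} give $|w_i|\le\Gamma_D\beta$ and $|\dot v_i|\le\Gamma_D\beta^2$. Because $G\ge\beta/\eta$, for small $\eta$ we have $|w_i|\le G$ and $|\dot v_i|\le\Lambda$.

A window lasts at most $\ell$, so $v_i$ varies on it by at most $\Lambda\ell\le\theta$. Lemma~\ref{lem:window} therefore applies with $U=\jb V$ whenever $\sigma\ge\ell$. Integrate the vector in \eqref{eq:window} with respect to $\sigma$. Removing $\A$ and adding the initial arc of length $\ell$ cost at most $4\ell\beta G\le\eta$. Hence
\[
\Big|\int_0^t(bw_i-v_i)\Big|\le4\eta\,\sigma(t)+\eta\le\Gamma_D\eta .\qedhere
\]
\end{proof}

\begin{rem}
With $f=0$, part (a) contains the stability property sought in~\cite{Yang2018}, under the additional assumption A3. Part (b) then gives uniform global synchronization, which is exponential on every bounded set of initial conditions. One damper serves all robots that satisfy P1--P3 with the given constants.
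\end{rem}

\subsection{Trajectory tracking}

Consider one robot \eqref{eq:robot} with $\pi=0$, whose Coriolis matrix has the usual symmetry $C(q,x)y=C(q,y)x$. Let $q_r$ be a $C^2$ reference with $|\dot q_r|\le\bar v$, and let $e=q-q_r$. Drive \eqref{eq:damper} with $x=e$, $c_0=c(1+\bar v)$ and $\bar k=k$, and apply
\[
\tau=M(q)\ddot q_r+C(q,\dot q_r)\dot q_r+g(q)-pe-k\,b(t,e)\,w .
\]

\begin{thm}\label{thm:track}
Assume P1--P3, $p>0$ and $\mu=1-c\bar v/k>0$. Choose $\eta\le1/100$ with $\eta(15+p^2+2c^2\bar v^2)\le\mu/2$. If $|f|\le\bar f$, then $\E=|e|^2+|\dot e|^2+w^2$ satisfies \eqref{eq:iss}, with $\Gamma$ depending also on $\bar v$. In particular, for $f=0$ the origin of $(e,\dot e,w)$ is uniformly globally asymptotically stable and locally exponentially stable.
\end{thm}

\begin{proof}
By the symmetry of $C$,
\[
M\ddot e+C(q,\dot q)\dot e=-pe+\big(f-C(q,\dot q_r)\dot e\big)-kbw .
\]
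This is \eqref{eq:abs} with $v=\dot e$, $u=-pe$ and $\varphi=f-C(q,\dot q_r)\dot e$. So \eqref{eq:forces} holds with $\rho=p^2+2c^2\bar v^2$. The function
\[
W=\tfrac12\big(\dot e\T M\dot e+p|e|^2+k\delta\ln(1+w^2)\big)
\]
satisfies $\dot W\le(1-\mu)k|\dot e|^2-kw^2+\dot e\T f$, which is \eqref{eq:Wdot} for one robot. The proofs of \eqref{eq:restart} and \eqref{eq:iss} now apply. The only new term is $c\bar v|e||\dot e|$ in the bound on $e\T r$, and Young's inequality absorbs it.
\end{proof}

\section{Counterexamples}\label{sec:limits}

This section gives analytical examples, in place of simulations, that delimit the result. The first two concern the state and the clock.

\begin{prop}\label{prop:order}
Let the inertia matrices be constant, and let the delays and the external torques be zero.
\begin{enumerate}[label=(\alph*)]
\item No memoryless feedback $\tau_i=g_i+D_i(t,q_m,q_s)$ with $D_i$ of class $C^1$ achieves \eqref{eq:iss}, where $w$ is omitted from $\E$.
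\item Let $\dot\xi=\Phi(q_m,q_s,\xi)$, $\tau_i=g_i+D_i(q_m,q_s,\xi)$ be a time-invariant $C^1$ controller with fewer than $n$ states in total. Suppose that $(q_m,q_s,\xi)=(x,x,\xi^*(x))$ is an equilibrium for all $x$ near $0$, with $\xi^*$ of class $C^1$. Then no estimate $|v(t)|\le\Gamma\varrho\exp(-t/\Gamma)$ holds for all initial states at a small distance $\varrho$ from the equilibrium with $x=0$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The closed-loop vector field in $(q,v)$ has zero divergence, so its flow preserves volume. Under \eqref{eq:iss}, the solutions from a ball would have uniformly bounded positions and velocities that tend uniformly to zero. The volume of the image of the ball would tend to zero.

(b) Choose $x_0\ne0$ in the kernel of the derivative of $\xi^*$ at $0$. Differentiating the equilibrium equations shows that the derivatives of $\Phi$ and $D_i$ vanish in the direction $(x_0,x_0,0)$. So $q_m=q_s=tx_0$, with zero deviation of $\xi$, solves the linearized system. Its velocity is constant, whereas the estimate would pass to the linearization by differentiability of the flow.
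\end{proof}

The next two concern A3 and the barrier. Call a position-driven damper \emph{tame} on a set $Q\subset\R^n$ if, for every smooth position signal with values in $Q$, its torque $\tau^d$ is bounded and $-\int_0^tv\T\tau^d\le O(1+t)$.

\begin{prop}\label{prop:tame}
Use arbitrary position-driven dampers in \eqref{eq:control}, with any $p,\bar d_m,\bar d_s>0$ and with $f=0$.
\begin{enumerate}[label=(\alph*)]
\item Let $M_i=\lambda I$. If the dampers are tame on a segment $\{xe_1:|x|\le\varepsilon\}$, there is a solution that satisfies A1 and A2 and has unbounded velocities.
\item Let $n=2$. If the dampers are tame on the unit circle, the same holds for some robots that satisfy P1--P3. For every $Z>0$, this solution also satisfies A3 from some time on.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\vartheta(t)=a(t+t_1)^2/2$ with $a>0$, so that $\dot\vartheta^2=2a\vartheta$. Define both delays by $\vartheta(t-d(t))=\vartheta(t)-\pi/2$. They satisfy A1 when $t_1$ is large. In each case we prescribe a motion with $q_s=-q_m$, and define $\pi_i$ by \eqref{eq:robot}.

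(a) Take $q_m=\varepsilon\sin\vartheta\,e_1$. Then $q_s(t-d)=\varepsilon\cos\vartheta\,e_1$, so the coupling does the work $p\varepsilon^2\vartheta/2+O(1)$ on the master, and by symmetry on the slave. Each kinetic energy is at most $\lambda\varepsilon^2a\vartheta$. Hence
\[
\int_0^tv_i\T\pi_i\le\varepsilon^2(\lambda a-p/2)\,\vartheta(t)+O(1+t),
\]
which is bounded above if $a<p/(2\lambda)$.

(b) Let $M_i=\chi(|q|)I$, where $\chi$ is smooth and positive, equals $|q|^{-2}$ near the unit circle, and is constant for small and for large $|q|$. With the Christoffel form of $C_i$, P1--P3 hold, and the unit circle is a geodesic. Take $q_m=(\cos\vartheta,\sin\vartheta)$. Then $q_s(t-d)$ is the unit tangent of the master, and $M_m\dot v_m+C_mv_m$ is $a$ times this tangent. The slave is symmetric. So $\pi_i$ is bounded, and
\[
\int_0^tv_i\T\pi_i\le(a-p)\,\vartheta(t)+O(1+t).
\]
This is bounded above if $a<p$. Since $|v_i|\to\infty$, eventually $|\pi_i|\le Z|v_i|$.
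\end{proof}

\begin{rem}
Part (a) covers dampers $\dot\xi=\Phi(t,q,\xi)$, $\tau^d=D(t,q,\xi)$ of every finite order, if $\Phi$ and $D$ are globally defined, of class $C^1$ and periodic or constant in $t$, and if $\xi$ stays bounded for positions on the segment. Indeed, with $\Psi=\int_0^xe_1\T D(t,x'e_1,\xi)\,dx'$, one has $v\T\tau^d=\dot\Psi-\partial_t\Psi-\partial_\xi\Psi\,\Phi$, where $\Psi$ and the last two terms are bounded.

It also covers \eqref{eq:damper}, started at $z=0$. The variable $z_0=h(t,0)-\xi$ satisfies $|z-z_0|\le\beta\varepsilon$ and $|\dot z_0+w|\le2\beta$. Hence $|z|\le\delta\arctan(2\beta)+2\beta\varepsilon$, so $w$ is bounded for small $\varepsilon$, and \eqref{eq:passive} gives tameness.

Thus A3 cannot be dropped from Theorem~\ref{thm:tele}, and within this class more states would not help. The design of~\cite{Yang2018} avoids A3 by measuring the external torques, and that of~\cite{Nuno2018} by coupling the robots through the controller states.
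\end{rem}

\begin{rem}
The linear filtered derivative is tame on every bounded set, because its stored energy and its dissipated power are bounded there. The same is true of \eqref{eq:damper} with $\tan(z/\delta)$ replaced by $z/\delta$. By part (b), neither is globally stable for all robots that satisfy P1--P3, even with terminations of bounded impedance and whatever the gains.
\end{rem}

\section{Conclusions}\label{sec:concl}

The number of states needed to inject damping from position measurements does not grow with the number of joints. With a clock, known model bounds and gravity compensation, one state per robot makes delayed P+d teleoperation globally stable for passive terminations of bounded impedance, under the gain condition used with measured velocities. With a known model, one state also gives global trajectory tracking. Memoryless feedback cannot reproduce the synchronization estimate. The analysis assumes exact continuous position measurements and unlimited actuator bandwidth, and makes no attempt to optimize the carrier. How the least order depends on a prescribed bandwidth and noise level remains open.

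\end{document}
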